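# Subgraph Enumeration on Bounded-Degree Graphs: Communication Lower Bounds for Any Number of Map-Reduce Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Afrati, Fotakis, and Ullman enumerate the instances of a sample graph in one round of map-reduce, and they show that a degree bound on the data graph lowers the computation cost. We ask how far a degree bound can lower the *communication* cost when any number of rounds and any data-dependent placement of edges are allowed.

Fix a connected sample graph with $p\ge3$ nodes and fractional matching number $\tau$, and let each reducer hold at most an $\epsilon$ fraction of the edges. We construct arbitrarily large data graphs, of degree polynomial in $1/\epsilon$, on which the average edge must be copied $\Omega(\epsilon^{1-\tau})$ times. One round of hashing already achieves this cost.

We then fix the degree bound $\Delta$ and any reducer size $q\ge\Delta^{p-1}$, and take the worst case over data graphs of all sizes. The best placement makes $\Theta(\sqrt\Delta)$ copies per edge for the triangle. It makes $\Theta(\Delta^{R-1})$ copies for every median graph of radius $R$, a class that includes trees, grids, and hypercubes. For cycles the exponent lies between $\lceil p/3\rceil-1$ and $p/2-1$. Every connected sample graph other than a star needs $\Omega(\sqrt\Delta)$ copies.

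## 1 Introduction

The task is to list all instances of a small *sample graph* in a large *data graph*. The bucket-oriented algorithm of Afrati, Fotakis, and Ullman [1] hashes the nodes into $b$ buckets. For a sample graph with $p$ nodes, it sends each edge to $\Theta(b^{p-2})$ reducers, each of which expects a $\Theta(1/b^2)$ fraction of the edges. The same paper shows that a data graph of bounded degree can be searched serially in linear time.

One might therefore expect bounded degree to make the communication small as well, given a good partition of the graph or a few more rounds. We show that it does not, once the degree bound reaches a fixed power of $b$. For smaller degrees, we determine the best possible cost for triangles and median graphs.

### 1.1 Applications

Our lower bounds apply to two common ways of avoiding replication. The first replaces the hash function by a partition computed from the graph, perhaps with overlaps. The second replaces the multiway join by a plan with several rounds of joins and semijoins. The bounds hold even if choosing the partition or the plan is free.

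### 1.2 Measures of Complexity

We use the following conventions.

1. The sample graph $S$ is connected and has $p\ge3$ nodes and $e(S)$ edges. Instances need not be induced.
2. The data graph $G$ has $m$ edges and maximum degree at most $\Delta$.
3. Hidden constants depend only on $S$, and $\Delta$ exceeds a constant depending on $S$.

A *$q$-cover* is a collection of edge sets, called *reducers*, each of size at most $q$, such that every instance of $S$ lies inside one of them. Its *cost* is the sum of their sizes. The *replication rate* $r_S(G,q)$ is the least cost of a $q$-cover, divided by $m$. This is the measure of [2], with the edges of $G$ as the possible inputs. Let $r_S(\Delta,q)$ be its supremum over all $G$ of maximum degree at most $\Delta$.

Consider an algorithm with any number of rounds whose records are edges or partial instances. Suppose it outputs an instance only at a reducer whose records contain all the edges of that instance. Its reducers then form a cover, with size and cost inflated by at most a factor $e(S)$. Lemma 2.1 extends our lower bounds to arbitrary encodings, with sizes measured in bits.

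### 1.3 Outline of the Paper and Contributions

Section 2 treats the triangle and introduces the groups behind our main construction.

Section 3 gives the main result. Let $\tau$ be the fractional matching number of $S$. There are arbitrarily large data graphs, of degree polynomial in $1/\epsilon$, with
$$r_S(G,\epsilon m)=\Omega(\epsilon^{1-\tau}).$$
One round attains this rate on all sufficiently large graphs of that degree. For regular $S$, it follows that the communication cost of the bucket-oriented algorithm is optimal on these graphs up to a constant factor.

Section 4 studies the dependence on $\Delta$. Table 1 lists the results. The lower bounds do not decrease as $q$ grows.

| Sample graph | Lower bound | Upper bound |
|---|---|---|
| Triangle | $\Delta^{1/2}$ | $\Delta^{1/2}$ |
| Median graph of radius $R$ | $\Delta^{R-1}$ | $\Delta^{R-1}$ |
| Cycle of length $p\ge4$ | $\Delta^{\lceil p/3\rceil-1}$ | $\Delta^{p/2-1}$ |
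| Any non-star of diameter $D$ | $\Delta^{\max(1/2,\,\lceil D/2\rceil-1)}$ | $\Delta^{D}$ |

*Table 1: Bounds on $r_S(\Delta,q)$, up to constant factors, for every $q\ge\Delta^{p-1}$.*

The upper bound for odd cycles, including the triangle, uses a cover computed from $G$. We do not claim that this cover can be found with equally little communication.

### 1.4 Related Work

Hashing with shares is due to Afrati and Ullman [3]. Beame, Koutris, and Suciu [5] proved it optimal on skew-free data among *one-round* algorithms. Their hard inputs are matchings, on which further rounds remove the need for replication.

Lower bounds that survive many rounds were given for triangles in external memory by Pagh and Silvestri [19], and for general joins by Koutris, Beame, and Suciu [17]. For graphs, the latter bound is matched up to logarithmic factors [16]. These lower bounds use nodes of degree $\Omega(\sqrt m)$, as does the output-sensitive triangle bound of Hu and Yi [14]. Disjoint copies of such examples have small degree, but they become easy once a copy fits in one reducer.

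The closest lower bound we know is that of Hu and Yi [14] for the path with three edges. It uses a sparse random graph and anticipates that case of our results. Random graphs of bounded degree have few short cycles, so they do not serve for cyclic sample graphs.

Covering the triangles of a known bounded-degree graph is also central to sparse matrix multiplication in the low-bandwidth model [11]. There Gupta, Suomela, and Vahidi [12] recently reached exponent $3/2$, which corresponds to replication $\sqrt\Delta$. We therefore claim no novelty for the exponent in our triangle upper bound. Our lower bound shows that no larger reducer size improves it in the worst case.

Several tools are borrowed.

- The groups of Section 2.2 give the high-dimensional expanders of Kaufman and Oppenheim [15], in the variant of Dinur, Liu, and Zhang [6]. The spectral half of Theorem 2.1 is the kind of argument used in [6] to bound the distance of a code.
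- Lemma 2.4 is a known type of statement about angles between subspaces [7, 18].
- Lemma 3.1 adapts the proof of Finner's inequality [9]. It follows the principle that these expanders imitate product spaces [13].
- Section 4.2 is modeled on graph products of groups [10].

We prove the versions we need.

## 2 Triangles and Matrix Groups

We first reduce lower bounds to counting the instances in one reducer. We then describe the groups and apply them to the triangle.

### 2.1 Hard Data Graphs

**Definition 2.1.** Let $q\le m$, and suppose every edge of $G$ lies in an instance of $S$. We call $G$ *$(q,r)$-hard* if there is a distribution on instances such that every set of at most $q$ edges contains the random instance with probability at most $q/(rm)$.

To handle arbitrary encodings, we use random deletion of edges, as in [17]. A *reduce function* is any map from nonempty bit strings to sets of instances. The string includes the key and the round number.

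**Lemma 2.1.** *Let $G$ be $(q,r)$-hard.*

*(a) We have $r_S(G,q)\ge r/3$.*

*(b) Put $a=e(S)+4$ and $\beta=2^{-e(S)-1}$. Fix a reduce function, and let $G'$ keep each edge of $G$ independently with probability $1/2$. With probability at least $\beta/2$, the following holds. Any collection of strings of at most $q/a$ bits each, whose outputs together are exactly the instances in $G'$, has total length at least $(\beta r-1)m/(2a)$.*

*Proof.* Suppose sets of size at most $q$ and total size $C$ cover instances of total probability $x$. Merge sets in pairs as long as two have size at most $q/2$. At most $2C/q+1$ sets remain. Hence $x\le(2C+q)/(rm)$, and
$$C\ge (xr-1)m/2. \tag{1}$$
Every edge must appear in a cover, so $r_S(G,q)\ge\max\{1,(r-1)/2\}\ge r/3$.

For (b), let $F(M)$ be the set of edges in the output of a string $M$. It lies in $G'$ with probability at most $2^{-|F(M)|}$. So the probability that some $M$ has both $F(M)\subseteq G'$ and $|F(M)|>a|M|$ is at most $\sum_{i\ge1}2^{i-ai}\le\beta/2$.

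The total probability of the surviving instances has mean $2\beta$ and is at most 1. It is therefore at least $\beta$ with probability at least $\beta$. When this happens and no exceptional $M$ exists, apply (1) to the sets $F(M)$ with $x=\beta$. ∎

Part (b) places no restriction on how the strings are produced. Once $r\ge2/\beta$, it forces $\Omega(rm)$ bits of expected communication on any always-correct algorithm with reducers of that size.

### 2.2 A Family of Groups

Fix a prime $s\ge3$ and integers $\ell\ge3$ and $j\ge2$. Let $\theta$ generate the multiplicative group of $\mathbb F_{s^j}$, so that $1,\theta,\dots,\theta^{j-1}$ are linearly independent over $\mathbb F_s$. Write $E_{uv}$ for the $\ell\times\ell$ matrix units, with indices modulo $\ell$. Put
$$\sigma=E_{12}+\dots+E_{\ell-1,\ell}+\theta E_{\ell1},\qquad X_i=E_{ii}\sigma,\qquad U_i=\{I+aX_i: a\in\mathbb F_s\}.$$
Direct multiplication gives the following identities.

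- $\sigma^\ell=\theta I$ and $\sigma^{-1}X_iσ=X_{i+1}$.
- $X_iX_{i'}=0$ unless $i'=i+1$.
- $X_iX_{i+1}\cdots X_{i+d-1}=E_{ii}\sigma^d$.

For $J\subseteq\mathbb Z_\ell$, let $U_J$ be the group generated by the $U_i$ with $i\in J$. Put
$$\Gamma=U_{\mathbb Z_\ell}\subseteq SL_\ell(\mathbb F_{s^j}),\qquad W_v=U_{\mathbb Z_\ell\setminus\{v\}}.$$
The group $W_\ell$ consists of the upper unitriangular matrices over $\mathbb F_s$. Conjugating by $\sigma$ shows that every $W_v$ has order $s^{\binom\ell2}$, whatever the value of $j$. The next lemma shows, in particular, that $|\Gamma|$ tends to infinity with $j$.

**Lemma 2.2.** *Let $1\le d<\ell j$. The products $(I+a_1X_1)\cdots(I+a_dX_d)$, with all $a_i\in\mathbb F_s\setminus\{0\}$, are distinct.*

*Proof.* The matrix $E_{ii}\sigma^c$ has one nonzero entry, in position $(i,i+c)$. Increasing $c$ by $\ell$ multiplies it by $\theta$. Hence these matrices, for $0\le c<\ell j$, are linearly independent over $\mathbb F_s$.

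Expand the product in terms of them. The coefficient of $E_{11}\sigma^d$ is $a_1\cdots a_d$. The coefficient of $E_{11}\sigma^{d-1}$ is $a_1\cdots a_{d-1}$. Indeed, for $d\ge2$, omitting an interior factor gives zero, and omitting the first gives a matrix supported in row 2. So the product determines $a_d$. Cancel the last factor and repeat. ∎

Give real functions on $\Gamma$ the inner product $\langle f,h\rangle=\mathbb E[fh]$, under the uniform distribution. Let $P_Jf(g)$ be the average of $f$ over the coset $gU_J$. We abbreviate $P_{\{u\}}$ to $P_u$ and $P_{\{u,v\}}$ to $P_{uv}$. Then $P_J$ is the orthogonal projection onto the intersection of the ranges of the $P_i$ with $i\in J$.

**Lemma 2.3.** *For $u\ne v$, we have $\|P_uP_v-P_{uv}\|\le s^{-1/2}$. The same bound holds on each coset of $U_{\{u,v\}}$.*

*Proof.* If $u$ and $v$ are not consecutive, then $U_u$ and $U_v$ commute and the difference is zero. By conjugation and taking adjoints, it remains to treat $P_2P_1$ on the group $U_{\{1,2\}}$.

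Describe an element of this group by $(x,y,z)=(g_{12},g_{23},g_{13})$. Right multiplication by $U_1$ gives $(x+a,y,z)$, and right multiplication by $U_2$ gives $(x,y+a,z+ax)$. Thus the cosets of $U_1$ are the $s^2$ points $(y,z)$ of a plane. The cosets of $U_2$ are its $s^2$ nonvertical lines.

Let $B$ be the point-line incidence matrix. Then $BB^T=sI+\mathbf 1\mathbf 1^T-V$, where $V$ is the positive semidefinite matrix indicating that two points have the same $y$. So $\|B^T\phi\|^2\le s\|\phi\|^2$ for every $\phi$ of mean zero. Apply this to $\phi=P_1f-P_{12}f$, on which $P_2$ acts as $B^T/s$. ∎

**Lemma 2.4.** *Let $P_1,\dots,P_\ell$ be orthogonal projections on a finite-dimensional space. Let $P_J$ project onto the intersection of the ranges indexed by $J$. If $\|P_uP_v-P_{uv}\|\le\mu$ for all $u\ne v$, then for every $v\notin J$,*
$$\|P_vP_J-P_{J\cup\{v\}}\|=\|P_JP_v-P_{J\cup\{v\}}\|\le C\mu,$$
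*where $C\ge1$ depends only on $\ell$.*

*Proof.* The two operators are adjoint. It suffices to prove $\|\Pi-P_J\|=O(\mu)$ whenever $\Pi$ is the product of the $P_i$, $i\in J$, in any order; we then apply this to both $J$ and $J\cup\{v\}$. Put $\lambda=2\ell(\ell+4)\mu$. We may assume $\lambda\le1/2$, since otherwise the claim is trivial.

Let $d(f)=\max_{i\in J}\|f-P_if\|$, which is at most $\|f\|$. By telescoping, a product of $c$ of these projections moves $f$ by at most $c\,d(f)$. For distinct $u,v\in J$, the operator $P_uP_v-P_{uv}$ annihilates $P_{uv}f$. Therefore
$$\|f-P_{uv}f\|\le 2d(f)+\mu\|f-P_{uv}f\|,$$
and so $\|f-P_{uv}f\|\le4d(f)$.

In $P_u\Pi f$, move the leading $P_u$ to the right until it meets its copy in $\Pi$. Each exchange applies a commutator $P_uP_v-P_vP_u$ to a vector within $(\ell+4)d(f)$ of $P_{uv}f$. The commutator has norm at most $2\mu$ and annihilates $P_{uv}f$. There are fewer than $\ell$ exchanges, so $d(\Pi f)\le\lambda\, d(f)$.

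It follows that $\|\Pi^{i+1}f-\Pi^if\|\le\ell\lambda^i\|f\|$, and that $\Pi^if$ converges to a vector in the range of $P_J$. Since $P_J\Pi=P_J$, the limit is $P_Jf$. Summing over $i\ge1$ gives $\|\Pi f-P_Jf\|\le2\ell\lambda\|f\|$. ∎

### 2.3 The Lower Bound for Triangles

**Theorem 2.1.** *For every $\Delta\ge18$ there are arbitrarily large graphs $G$, of maximum degree at most $\Delta$, with the following property. For every $q=m^\delta$ with $3\le q\le m$, the graph $G$ is $(q,r)$-hard for the triangle, where*
$$r=\Omega\Bigl(\Delta^{1/2-2\delta}+\min\bigl\{\Delta^{1/4},\sqrt{m/q}\bigr\}\Bigr).$$
*In particular, $r_{K_3}(\Delta,q)=\Omega(\sqrt\Delta)$ for every $q\ge3$.*

*Proof.* Take $\ell=3$, and let $s$ be the largest prime with $2s^2\le\Delta$. The nodes of $G$ are the pairs $(v,gW_v)$. Each $g\in\Gamma$ contributes the triangle on $(1,gW_1)$, $(2,gW_2)$, and $(3,gW_3)$. The random instance comes from a uniform $g$.

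The elements of $W_1$ have the form $I+aE_{23}+b\theta E_{31}+c\theta E_{21}$, so $W_1\cap W_3=U_2$. The other two intersections follow by conjugation. Thus the edges of $G$ correspond to the cosets $gU_i$. Every node has degree $2s^2$, and $m=3|\Gamma|/s\le s^{8j}$.

Let $F$ be a set of at most $q$ edges. Suppose $T>0$ elements $g$ have all three of their edges in $F$, and put $t=\lceil T/q\rceil$. The random triangle lies in $F$ with probability
$$\frac{T}{|\Gamma|}\le \frac{3t}{s}\cdot\frac qm. \tag{2}$$

Starting from these $T$ elements, repeatedly find a coset in $F$ that contains between 1 and $t-1$ remaining elements, and delete those elements. Each coset is used at most once, so at most $(t-1)q<T$ elements are deleted. A nonempty set $Y$ remains, with
$$|yU_i\cap Y|\ge t\qquad\text{for all }y\in Y\text{ and all }i.$$
We bound $t$ in two ways.

*First bound.* Assume $t\ge2$. Start at some $y\in Y$ and multiply in turn by nonidentity elements of $U_1,U_2,U_3,U_1,\dots$, staying inside $Y$. Each step has at least $t-1$ choices. Lemma 2.2 gives
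$$(t-1)^{3j-1}\le|Y|\le tq\le2(t-1)q.$$
Since $q\le s^{8j\delta}$ and $j\ge2$, we obtain $t\le1+(2q)^{1/(3j-2)}\le3s^{4\delta}$. The bound also holds when $t=1$.

*Second bound.* Put $\kappa=t/s$ and $\mu=s^{-1/2}$. Assume $\kappa\ge4C\mu$, with $C$ from Lemma 2.4. Let $f_i$ and $h_i$ be the indicators of $YU_i$ and $YW_i$. Put $\phi=\max_i\mathbb Ef_i$ and $\eta=\max_i\mathbb Eh_i$.

Take a coset of $W_3$ that meets $Y$, and let $x_1,x_2>0$ be the averages of $f_1,f_2$ on it. The density of $Y$ in this coset is at least $\kappa\max(x_1,x_2)$. It is also at most the average of $f_1f_2$. By Lemma 2.3,
$$\kappa\sqrt{x_1x_2}\le x_1x_2+\mu\sqrt{x_1x_2}.$$
Hence $x_1+x_2\ge2(\kappa-\mu)\ge\kappa$. Averaging over cosets gives $\mathbb Ef_1+\mathbb Ef_2\ge\kappa\,\mathbb Eh_3$. The same holds for the other indices, so $\phi\ge\kappa\eta/2$.

Next, $f_3\le h_1h_2$, with $h_1=P_{23}h_1$ and $h_2=P_1h_2$. Lemma 2.4 gives
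$$\mathbb Ef_3\le\langle P_1P_{23}h_1,h_2\rangle\le\eta^2+C\mu\eta,$$
and likewise for $f_1$ and $f_2$. Thus $\kappa\eta/2\le\eta^2+C\mu\eta$. It follows that $\eta\ge\kappa/4$ and $\phi\ge\kappa^2/8$.

Each $YU_i$ is a union of cosets belonging to $F$, so $q\ge\phi m/3\ge\kappa^2m/24$. With or without our assumption on $\kappa$, therefore,
$$t/s\le\max\bigl\{4Cs^{-1/2},\sqrt{24q/m}\bigr\}.$$

Substituting the two bounds into (2) proves the hardness claim, since $s=\Theta(\sqrt\Delta)$. For the last statement, fix $q$ and let $j$ grow, so that $\delta$ tends to 0. ∎

### 2.4 Comparison with the Bucket Algorithm

The triangle algorithm of [1] has replication rate $b$ and expected reducer size $\Theta(m/b^2)$. By Theorem 2.1, it is optimal up to a constant factor whenever $\Delta\ge b^4$, on arbitrarily large data graphs. Theorem 4.1 will give a cheaper cover when $\Delta=o(b^2)$ and $q\ge\Delta^2$. So the degree at which the algorithm becomes optimal lies between $b^2$ and $b^4$, up to constants.

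## 3 Optimality of One Round for General Sample Graphs

A *fractional matching* gives weights $w_e\ge0$ to the edges of $S$, with total at most 1 at each node. The maximum total weight is $\tau$, and it is well known to be attained with weights in $\{0,\frac12,1\}$. By duality, there are node weights $y_v\ge0$ of total $\tau$ with $y_u+y_v\ge1$ on every edge.

### 3.1 The One-Round Algorithm

The following bound is known [3, 5]. We include the short proof for comparison.

**Theorem 3.1.** *Fix $\Delta$ and $0<\epsilon\le1$. With probability tending to 1 as $m$ grows, one round of hashing gives an $\epsilon m$-cover of cost $O(\epsilon^{1-\tau}m)$.*

*Proof.* Let $x=4e(S)/\epsilon$. For each node $v$ of $S$, hash the data nodes independently into $\lceil x^{y_v}\rceil$ buckets. There is one reducer for each list of buckets, so there are $O(\epsilon^{-\tau})$ reducers. A reducer receives a data edge if, in some orientation, the edge matches its buckets for some edge of $S$. Every instance is covered.

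A given edge reaches a given reducer with probability at most $2e(S)/x=\epsilon/2$. Disjoint edges behave independently, so the size of a reducer has variance at most $\Delta\epsilon m$. By Chebyshev's inequality, it exceeds $\epsilon m$ with probability at most $4\Delta/(\epsilon m)$. A union bound completes the proof. ∎

### 3.2 Making the Edge Classes Equal

We would like to join cosets of $W_u$ and $W_v$ for each edge $uv$ of $S$, as we did for triangles. When $\ell>3$, however, these classes of edges can have very different sizes, and a reducer could hold a small class entirely. We remove this imbalance by taking a product.

Choose a prime $\ell$ with $p\le\ell\le2p$, and regard the nodes of $S$ as elements of $\mathbb Z_\ell$. Define direct products with one factor for each nonzero $a\in\mathbb Z_\ell$:
$$\hat\Gamma=\prod_{a\ne0}\Gamma,\qquad \hat U_J=\prod_{a\ne0}U_{aJ},\qquad \hat W_v=\hat U_{\mathbb Z_\ell\setminus\{v\}}.$$
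The group $\hat U_J$ is generated by the $\hat U_i$ with $i\in J$.

In this section, $P_J$ denotes averaging over cosets of $\hat U_J$. It is a tensor product of the earlier projections. Lemma 2.3 and telescoping give $\|P_uP_v-P_{uv}\|\le\ell s^{-1/2}$. So Lemma 2.4 applies with $\mu=\ell s^{-1/2}$.

Conjugating factor $a$ by $\sigma^a$ sends every $\hat U_i$ to $\hat U_{i+1}$. For $c\ne0$, the map $(g_a)_a\mapsto(g_{ac})_a$ sends every $\hat U_i$ to $\hat U_{ci}$. Affine maps of $\mathbb Z_\ell$ take any pair of distinct indices to any other. Hence $|\hat W_u\cap\hat W_v|$ is the same for all $u\ne v$.

Each $g\in\hat\Gamma$ defines an instance $v\mapsto(v,g\hat W_v)$ of $S$. Let $G$ be the union of these instances. It has three properties.

1. Each edge of $S$ gives a class of exactly $m/e(S)$ data edges. For uniform $g$, the instance uses a uniform member of that class.
2. The maximum degree is at most $p|\hat W_v|\le p\,s^{4p^3}$.
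3. The number of edges tends to infinity with $j$.

### 3.3 Counting the Instances at a Reducer

**Lemma 3.1.** *Let $F$ be a set of at most $\epsilon m$ edges of $G$. The instance defined by a uniform $g$ lies in $F$ with probability at most $(e(S)\epsilon)^\tau+O(s^{-1/4})$.*

*Proof.* Fix a maximum fractional matching with weights in $\{0,\frac12,1\}$. Products below range over its edges of positive weight. Let $f_e(g)$ indicate that the image of $e$ lies in $F$. Then $\mathbb Ef_e\le e(S)\epsilon$, and $P_vf_e=f_e$ whenever $v\notin e$. Define
$$\Phi_J=\mathbb E\prod_e(P_Jf_e)^{w_e}.$$
The probability we want is at most $\Phi_\emptyset$, while $\Phi_{\mathbb Z_\ell}\le(e(S)\epsilon)^\tau$. So it suffices to show, for $v\notin J$, that
$$\Phi_J\le\Phi_{J\cup\{v\}}+O(s^{-1/4}).$$

Put $h_e=P_Jf_e$ and $h'_e=P_{J\cup\{v\}}f_e$. By Lemma 2.4,

- $\|P_vh_e-h'_e\|=O(s^{-1/2})$ for every $e$;
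- $\|h_e-h'_e\|=O(s^{-1/2})$ when $v\notin e$, because then $h_e=P_JP_vf_e$.

All these functions take values in $[0,1]$. On that interval, $|x^w-y^w|\le|x-y|^{1/2}$ for $w\in\{\frac12,1\}$. Replacing one function by another at distance $O(s^{-1/2})$ therefore changes the expected product by $O(s^{-1/4})$.

First replace $h_e$ by $h'_e$ for all $e$ not containing $v$. The product $Q=\prod_{e\not\ni v}(h'_e)^{w_e}$ is constant on cosets of $\hat U_v$. Since $\sum_{e\ni v}w_e\le1$, Hölder's inequality on each coset gives
$$\mathbb E\Bigl[Q\prod_{e\ni v}h_e^{w_e}\Bigr]\le\mathbb E\Bigl[Q\prod_{e\ni v}(P_vh_e)^{w_e}\Bigr].$$
Now replace each $P_vh_e$ by $h'_e$. The result is $\Phi_{J\cup\{v\}}$. ∎

**Theorem 3.2.** *Let $0<\epsilon\le1$ and $k=\epsilon^{-\tau}$. There are arbitrarily large graphs $G$ of maximum degree $O(k^{16p^3})$ that are $(\epsilon m,\Omega(\epsilon^{1-\tau}))$-hard for $S$. For these graphs, $r_S(G,\epsilon m)=\Theta(\epsilon^{1-\tau})$.*

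*Proof.* Choose a prime $s$ between $3k^4$ and $6k^4$, and let $j$ be large. The degree bound follows from property 2. By Lemma 3.1, any $\epsilon m$ edges contain the random instance with probability $O(\epsilon^\tau)$, which is the claimed hardness. Lemma 2.1 and Theorem 3.1 give the two sides of the last statement. ∎

**Example 3.1.** A regular sample graph has $\tau=p/2$. With $\epsilon=\Theta(1/b^2)$, the lower bound is $\Omega(b^{p-2})$. The bucket-oriented algorithm of [1] makes $\binom{b+p-3}{p-2}$ copies of each edge. For cycles, cliques, and hypercubes, then, no partition and no number of rounds saves more than a constant factor on these graphs.

## 4 Communication Cost as a Function of the Degree

We now fix $\Delta$ and $q$, and allow the data graph to be as large as we please.

### 4.1 Covers by Neighborhoods

Let $B_d(z)$ be the set of data edges with an end within distance $d$ of the node $z$. Then
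$$|B_d(z)|\le\deg(z)\sum_{i=0}^d(\Delta-1)^i\le\deg(z)\Delta^d.$$
These sets therefore have total size at most $2m\Delta^d$.

**Theorem 4.1.** *Let $S$ have radius $R$, and let $q\ge\Delta^{p-1}$.*

*(a) We have $r_S(\Delta,q)\le2\Delta^R$. If $S$ is bipartite, then $r_S(\Delta,q)\le2\Delta^{R-1}$.*

*(b) If $S$ is a cycle, then $r_S(\Delta,q)\le5\Delta^{p/2-1}$.*

*Proof.* Every edge of $S$ has an end within distance $R$ of a central node. If $S$ is bipartite, this improves to $R-1$. So the sets $B_R(z)$, or $B_{R-1}(z)$, form a cover. Their sizes are at most $\Delta^{R+1}\le q$. This proves (a), and also (b) for even cycles.

Let $p=2h+1$ and $t=\Delta^{h-1/2}$. Mark each data node independently with probability $1/t$. For a data edge $e$, let $Z(e)$ be the set of nodes within distance $h$ of both its ends. Call $e$ *missed* if $Z(e)$ has no marked node. Use two kinds of reducers, each of size at most $\Delta^{2h}\le q$.

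1. For each marked node $z$, take $B_{2h-1}(z)$.
2. For each node $z$, take $B_{h-1}(z)$ together with all missed edges $e$ such that $z\in Z(e)$.

Consider a $p$-cycle, one of its edges $e$, and the opposite node $z$, which belongs to $Z(e)$. If $e$ is missed, the cycle lies in the second reducer of $z$. Otherwise some $z'\in Z(e)$ is marked. Every edge of the cycle has an end within distance $h-1$ of an end of $e$, so the cycle lies in $B_{2h-1}(z')$.

The expected cost is at most
$$\frac{2m\Delta^{2h-1}}t+2m\Delta^{h-1}+\sum_e|Z(e)|\exp(-|Z(e)|/t)\le5mt.$$
Some marking achieves this bound. ∎

Together with Theorem 2.1, this gives $r_{K_3}(\Delta,q)=\Theta(\sqrt\Delta)$ for all $q\ge\Delta^2$.

### 4.2 Separating Families

**Definition 4.1.** A family $\mathcal U$ of nonempty sets of nodes of $S$ is *separating* if:

1. every member is disjoint from some other member, and
2. for every ordered pair $(x,y)$ of adjacent nodes, exactly one member contains $x$ but not $y$.

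It has *depth at least $\gamma$* if, for every pairwise intersecting subfamily $\mathcal R$, some edge of $S$ is contained in at least $\gamma$ members of $\mathcal U\setminus\mathcal R$.

**Lemma 4.1.** *Suppose $S$ has a separating family of depth at least $\gamma$, where $\gamma\ge0$ is an integer. For every $q\ge e(S)$ there is a $(q,\Omega(\Delta^\gamma))$-hard graph of maximum degree at most $\Delta$, with $\Delta^{O(\log(q\Delta))}$ edges.*

*Proof.* By condition 2 and connectivity, all nodes of $S$ lie in the same number of members, say $a+1$. Every edge then lies in exactly $a$ members. Put $s=\lfloor\Delta/p\rfloor\ge3$ and $d=\lceil\log_2(qs^a+1)\rceil$.

Erdős and Sachs [8] showed that there are $s$-regular graphs of girth greater than $2d$ with $s^{O(d)}$ nodes. Let $H$ be the bipartite double cover of one. A subgraph of $H$ with minimum degree at least 3 has at least $2^d>qs^a$ edges. So in any subgraph with at most $qs^a$ edges, we can repeatedly remove a node of degree at most 2. This assigns each edge to one of its ends, its *owner*, with no node owning more than two edges.

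*The construction.* Let $\Lambda$ be a product of copies of the edge set of $H$, with one coordinate for each pair $\{I,J\}$ of disjoint members. In that coordinate, name one side of $H$ after $I$ and the other after $J$. Fix a cyclic order on the edges at each node of $H$.

Each member $I$ gives an action of $\mathbb Z_s$ on $\Lambda$: in every coordinate involving $I$, rotate the edge about its $I$-end. Intersecting members act on disjoint, nonempty sets of coordinates. Thus the members containing a node $x$ give a free action of $A_x=\mathbb Z_s^{a+1}$. Those containing an edge $e$ give a free action of $A_e=\mathbb Z_s^a$.

Each $\omega\in\Lambda$ defines an instance $x\mapsto(x,A_x\omega)$. Let $G$ be the union of these instances, and choose $\omega$ uniformly.

For $e=xy$, we claim that $A_x\omega\cap A_y\omega=A_e\omega$. Let $I$ be the member containing $x$ but not $y$, and take a coordinate $\{I,J\}$. In that coordinate, $A_x$ fixes the $I$-end and $A_y$ fixes the $J$-end. A point of both orbits therefore agrees with $\omega$ there. The element of $A_x$ that produces it must use the zero rotation for $I$, so it belongs to $A_e$. The reverse inclusion is immediate.

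Thus the data edges of class $e$ correspond to the orbits of $A_e$. The degree is at most $ps\le\Delta$, and $m=e(S)|\Lambda|/s^a$. Since $H$ has more than $qs^a$ edges, $m>q$. The stated bound on $m$ also follows.

*The count.* Let $F$ have at most $q$ edges, and let $Y$ be the set of $\omega$ whose instances lie in $F$. Then $|Y|\le qs^a$. In each coordinate, assign owners to the edges of $H$ used by $Y$.

For $\omega\in Y$, say that the coordinate $\{I,J\}$ *pins* $I$ if its edge is owned by the $I$-end, and pins $J$ otherwise. The list of these outcomes is the *pattern* of $\omega$. There are $O(1)$ patterns.

Fix a pattern. The members that are never pinned intersect pairwise. Hence some edge $e$ of $S$ lies in at least $\gamma$ pinned members. Consider one orbit of $A_e$, and a coordinate $\{I,J\}$ that pins a member $I\supseteq e$. On this orbit, the coordinate depends only on the rotation for $I$, and it runs through the $s$ edges at a fixed $I$-end. That node owns at most two of them.

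So the orbit contains at most $2^\gamma s^{a-\gamma}$ points of $Y$ with this pattern. At most $q$ orbits of $A_e$ meet $Y$. Summing over patterns gives $|Y|=O(qs^{a-\gamma})$, and therefore $|Y|/|\Lambda|=O(q/(s^\gamma m))$. ∎

### 4.3 Median Graphs and Cycles

A graph is *median* if, for any three nodes, exactly one node lies on a shortest path between each two of them. Trees, rectangular grids, and hypercubes are examples. A *halfspace* is the set of nodes closer to $x$ than to $y$, for some edge $xy$. We use three standard facts about finite median graphs [4].

1. They are bipartite, so the complement of a halfspace is a halfspace.
2. Exactly $\mathrm{dist}(u,v)$ halfspaces contain $u$ but not $v$.
3. Pairwise intersecting halfspaces have a common node.

**Theorem 4.2.** *If $S$ is a median graph of radius $R$, then $r_S(\Delta,q)=\Theta(\Delta^{R-1})$ for every $q\ge\Delta^{p-1}$.*

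*Proof.* The upper bound is Theorem 4.1(a). By facts 1 and 2, the halfspaces form a separating family.

Given a pairwise intersecting subfamily $\mathcal R$, choose a node $z$ in all its members. Take a node $y$ at distance at least $R$ from $z$, and any neighbor $x$ of $y$. At least $R$ halfspaces contain $y$ but not $z$. None of them is in $\mathcal R$, and at most one omits $x$. So the depth is at least $R-1$, and Lemmas 4.1 and 2.1 apply. ∎

**Example 4.1.** The replication rate is $\Theta(\Delta)$ for the square and $\Theta(\Delta^{d-1})$ for the $d$-dimensional hypercube. For a tree of diameter $D$, it is $\Theta(\Delta^{\lceil D/2\rceil-1})$.

**Theorem 4.3.** *If $S$ is a cycle of length $p\ge4$, then $r_S(\Delta,q)=\Omega(\Delta^{\lceil p/3\rceil-1})$ for every $q\ge p$.*

*Proof.* Let $w=\lceil p/3\rceil-1$, so that $w\ge1$ and $3w<p$. The $p$ arcs $\{i,\dots,i+w\}$ form a separating family.

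Consider pairwise intersecting arcs, and assume one starts at 0. All of them then start in $[-w,w]$. Two starting points $i<i'$ satisfy $p-(i'-i)>w$, so their arcs can meet only if $i'-i\le w$. The arcs therefore contain at most $2w<p$ edges in all. Any remaining edge lies in $w$ arcs outside the subfamily. So the depth is at least $w$, and Lemmas 4.1 and 2.1 apply. ∎

### 4.4 General Sample Graphs

For a star, Theorem 4.1(a) gives replication rate at most 2. No other connected sample graph has a rate bounded independently of $\Delta$.

**Theorem 4.4.** *Suppose $S$ has diameter $D$ and is not a star. For every $q\ge\Delta^{p-1}$,*
$$\Omega\bigl(\Delta^{\max(1/2,\,\lceil D/2\rceil-1)}\bigr)\le r_S(\Delta,q)\le2\Delta^D.$$

*Proof.* The upper bound follows from Theorem 4.1(a). For the lower bound, suppose a map $\varphi$ from the nodes of $S$ to those of a graph $S'$ sends every edge to an edge or a single node. Suppose also that every edge of $S'$ is an image.

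Let $G'$ be $(q,r)$-hard for $S'$, with $m'$ edges and degree at most $\Delta/p$. Each embedding $\psi$ of $S'$ in $G'$ gives an instance $v\mapsto(v,\psi(\varphi(v)))$ of $S$. Their union $G$ has degree at most $\Delta$, and $m'\le m\le2e(S)m'$.

A set of at most $q$ edges of $G$ projects to at most $q$ edges of $G'$. It contains the instance given by $\psi$ only if its projection contains $\psi(S')$. Hence $G$ is $(q,r/(2e(S)))$-hard for $S$.

Since $S$ is not a star, it contains a triangle or a path with three edges. Color that subgraph $1,2,3$ or $1,2,3,1$, and color the other nodes arbitrarily. This gives a suitable map onto the triangle, and Theorem 2.1 yields the exponent $1/2$.

When $D\ge3$, distance from a node of eccentricity $D$ gives a suitable map onto the path with $D$ edges. The hard graphs in the proof of Theorem 4.2 then yield the exponent $\lceil D/2\rceil-1$. ∎

## 5 Conclusions and Open Problems

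Bounded degree makes serial enumeration linear, but it need not reduce communication. For every connected sample graph, there are arbitrarily large data graphs, of degree polynomial in the number of reducers, on which one round of hashing is optimal up to a constant factor. When the degree and a sufficiently large reducer size are fixed instead, we have found the worst-case replication rate for triangles and median graphs. Several questions remain.

- What is the exponent for cycles of length at least 5? For cliques with at least four nodes, Theorem 4.4 places the exponent only between $1/2$ and 1.
- Is the triangle algorithm of [1] already optimal at degree $O(b^2)$ on arbitrarily large graphs? Our proof needs degree $b^4$. The degree in Theorem 3.2 is probably far from the smallest possible.
- How much communication is needed to find the odd-cycle covers of Theorem 4.1 when the data graph is not known in advance?
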